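\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gdphi}{\nabla\Phi}
\newcommand{\barf}{\bar{\nabla}f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of Sharp Adaptive Rates\\ for Stochastic Hierarchical Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ada-Minimax and Ada-BiO are the adaptive methods of Gong, Hao and Liu for nonconvex-strongly-concave minimax problems and nonconvex-strongly-convex bilevel problems. Their main guarantee is a high-probability rate of $\widetilde O(1/\sqrt T+\sqrt{\bar\sigma}/T^{1/4})$ for the gradient norm, where the noise level $\bar\sigma$ is unknown to the algorithm. We give a short, self-contained proof of this guarantee for both algorithms and all values of their hyperparameters. It consists of three one-step recursions and one elementary martingale inequality. The inequality holds simultaneously for all nonincreasing weights, so the dependence between adaptive parameters and noise needs no separate treatment. The proof also removes the assumption that the noise is bounded from below, which the original paper left open. Our constants are explicit and replace the printed ones, which we show to need correction.
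\end{abstract}

\section{Introduction}

In hierarchical optimization, the objective is defined through the solution of an inner problem. We consider the minimax problem
\begin{equation}\label{eq:minimax}
\min_x\ \Phi(x):=\max_y f(x,y),
\end{equation}
with $f$ strongly concave in $y$, and the bilevel problem
\begin{equation}\label{eq:bilevel}
\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),
\end{equation}
with $g$ strongly convex in $y$. The variables range over Euclidean spaces, $\Phi$ may be nonconvex, and the functions $f=\E[F(\cdot\,;\xi)]$ and $g=\E[G(\cdot\,;\zeta)]$ are accessed through samples.

Gong, Hao and Liu~\cite{gong2025} gave algorithms for \eqref{eq:minimax} and \eqref{eq:bilevel} whose rates adapt to an unknown noise level. Their analysis is long, mainly because the momentum parameters and stepsizes depend on the noise that they multiply. It confines the momentum parameters between deterministic sequences, which requires a lower bound on the noise. It then unrolls the momentum and estimates the resulting sums of products. The lower level is treated by a separate argument with decorrelated stepsizes. We ask:

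\medskip\noindent\textbf{Can these rates be proved directly from one-step recursions, leaving the random parameters as they are?}\medskip

They can, because the parameters are monotone. Our contributions are as follows.
\begin{itemize}
\item We prove the main results of \cite{gong2025}, their Theorems 4.1 and 4.2, by one short argument. Beyond calculus and basic convexity, it uses only Hoeffding's lemma and Ville's inequality.
\item The argument needs no lower bound on the noise. Our constants do not involve the ratio $\kappa_\sigma$ of the largest to the smallest noise magnitude, and they stay bounded as the noise tends to zero.
\item We correct the constants in the two statements. Appendix~\ref{app:discussion} shows by example that their printed values cannot be kept.
\end{itemize}

\section{Related Work}

\noindent\textbf{Minimax and Bilevel Optimization.}
Nonasymptotic analyses of \eqref{eq:minimax} and \eqref{eq:bilevel} with tuned stepsizes include \cite{lin2020} and \cite{ghadimi2018}. Adaptive methods include TiAda~\cite{li2023} and AdaSGDA~\cite{zhai2026} for minimax problems, whose stochastic guarantees are in expectation, and the deterministic bilevel methods of \cite{yang2024}. The work closest to ours is \cite{gong2025}. The algorithms, the rates and the division into upper- and lower-level errors are due to its authors. We know of no other proof of their theorems.

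\head{Adaptive Gradient Algorithms.}
The descent inequality for normalized momentum is from Cutkosky and Mehta~\cite{cutkosky2020}. META-STORM~\cite{liu2022}, building on STORM+~\cite{levy2021}, sets its momentum from differences of two sampled gradients and bounds sums of squared momentum errors in expectation. We also work with such sums. The lower-level analysis of \cite{gong2025} extends that of Attia and Koren~\cite{attia2023} for AdaGrad-Norm. We keep its logarithmic sum bound and its final self-bounding step. We also use the usual recursion for tracking a moving minimizer, as in \cite{cutler2023}.

\head{Concentration Inequalities.}
Our Lemma~\ref{lem:conc} combines two known devices. Li and Orabona~\cite{li2020} absorb the variance term of a martingale into the progress of the algorithm, for stepsizes that do not depend on the current sample. Ivgi, Hinder and Carmon~\cite{ivgi2023} use summation by parts to remove monotone random weights from a martingale. We apply the second device to a time-uniform version (see \cite{howard2020}) of the first, keeping the variance term inside the sum.

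\section{Preliminaries}

\noindent\textbf{Notations and Settings.}
Norms are Euclidean for vectors and spectral for matrices. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\widetilde O$ omits logarithmic factors. A sum without limits runs over $t=1,\dots,T$. We view \eqref{eq:minimax} as \eqref{eq:bilevel} with $g=-f$. The starting point $(x_1,y_1)$ is fixed, and we assume $\Delta_1:=\Phi(x_1)-\inf\Phi<\infty$.

\subsection{Assumptions for Minimax Optimization}

\begin{assumption}\label{ass:minimax}
(i) $f$ is $L$-smooth, and $\mu$-strongly concave in $y$.
(ii) $\nabla F$ is an unbiased estimator of $\nabla f$. At every point, $\|\nabla_xF-\nabla_xf\|\le\bar\sigma_x$ and $\|\nabla_yF-\nabla_yf\|\le\sigma_y$ almost surely.
\end{assumption}

\subsection{Assumptions for Bilevel Optimization}

\begin{assumption}\label{ass:bilevel}
(i) $f$ is $L$-smooth and $\|\nabla_yf\|,\|\nabla_yF\|\le l_{f,0}$.
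(ii) $g$ is twice continuously differentiable, $l_{g,1}$-smooth, and $\mu_g$-strongly convex in $y$. The maps $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $l_{g,2}$-Lipschitz.
(iii) The estimators $\nabla_xF$, $\nabla_yF$, $\nabla_yG$, $\nabla^2_{xy}G$, $\nabla^2_{yy}G$ are unbiased. Their errors have norm at most $\sigma_f$, $\sigma_f$, $\sigma_{g,1}$, $\sigma_{g,2}$, $\sigma_{g,2}$, respectively, almost surely.
\end{assumption}

The hypergradient is estimated by a Neumann series with $N\ge1$ terms:
\[
\barf(x,y;\bar\xi)=\nabla_xF(\xi)-\nabla^2_{xy}G(\zeta^{(0)})\,H_{yy}\,\nabla_yF(\xi),
\qquad
H_{yy}=\frac1{l_{g,1}}\sum_{n=0}^{N-1}\prod_{j=1}^{n}\Big(I-\frac{\nabla^2_{yy}G(\zeta^{(n,j)})}{l_{g,1}}\Big).
\]
Here all derivatives are taken at $(x,y)$, and $\bar\xi$ collects the samples, which are independent. Let $B$ be an almost sure bound on $\|H_{yy}\|$, uniform in $(x,y)$, and put
\begin{equation}\label{eq:sigmaphi}
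\bar\sigma_\phi=\sigma_f+B\big(l_{f,0}\sigma_{g,2}+2l_{g,1}l_{f,0}\,\mathbb I(\sigma_{g,2}\ne0)+l_{g,1}\sigma_f\big).
\end{equation}

\noindent\textbf{Remark:} These are the assumptions of \cite{gong2025} without the lower bounds on the noise. A finite $B$ always exists, though it may depend on $N$. The value used in \cite{gong2025} is $B=1/\mu_g$, which is valid under the customary condition $\mu_gI\preceq\nabla^2_{yy}G\preceq l_{g,1}I$. Some such condition is implicit there; see Appendix~\ref{app:discussion}.

\head{Additional Notations.}
To treat both problems together, we use the following symbols.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $\ell$ & $\mu$ & $\sigma_x$ & $\sigma_y$ & $\lambda$ & $\rho$\\
\midrule
Minimax & $L$ & $\mu$ & $\bar\sigma_x$ & $\sigma_y$ & $L$ & $0$\\
Bilevel & $l_{g,1}$ & $\mu_g$ & $\bar\sigma_\phi$ & $\sigma_{g,1}$ & $(1+\kappa)(L+l_{f,0}l_{g,2}/\mu_g)$ & $\kappa l_{f,0}$\\
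\bottomrule
\end{tabular}
\end{center}
In both cases $\kappa=\ell/\mu\ge1$, $L_\Phi=(1+\kappa)\lambda$, and $d_t=\|y_t-y^*(x_t)\|$.

\section{Algorithms and Main Results}

\subsection{Algorithms and Main Challenges}

\noindent\textbf{Algorithms.}
Fix any $\alpha,\eta,\gamma>0$. At $(x_t,y_t)$, the methods of \cite{gong2025} use fresh samples to form two independent upper-level estimates $g_{x,t},\tilde g_{x,t}$ and a lower-level estimate $g_{y,t}$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $g_{x,t}$ & $\tilde g_{x,t}$ & $g_{y,t}$\\
\midrule
Ada-Minimax & $\nabla_xF(x_t,y_t;\xi_t)$ & $\nabla_xF(x_t,y_t;\xi_t')$ & $-\nabla_yF(x_t,y_t;\xi_t)$\\
Ada-BiO & $\barf(x_t,y_t;\bar\xi_t)$ & $\barf(x_t,y_t;\bar\xi_t')$ & $\nabla_yG(x_t,y_t;\zeta_t)$\\
\bottomrule
\end{tabular}
\end{center}
With $m_0=g_{x,1}$, both methods update
\[
m_t=(1-\alpha_t)m_{t-1}+\alpha_tg_{x,t},\qquad
x_{t+1}=x_t-\eta_{x,t}\frac{m_t}{\|m_t\|},\qquad
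y_{t+1}=y_t-\eta_{y,t}g_{y,t},
\]
where $m_t/\|m_t\|$ means $0$ if $m_t=0$.

\head{Adaptive Parameter Choices.}
Write $P_t=\sum_{k\le t}\|g_{x,k}-\tilde g_{x,k}\|^2$ and $Q_t=\sum_{k\le t}\|g_{y,k}\|^2$. Then
\begin{equation}\label{eq:params}
\alpha_t=\frac{\alpha}{\sqrt{\alpha^2+P_t}},\quad
\alpha_t'=\frac{\alpha}{\sqrt{\alpha^2+P_t+Q_t}},\quad
\eta_{x,t}=\eta\sqrt{\frac{\alpha_t'}{t}},\quad
\eta_{y,t}=\frac{\eta}{\sqrt{\gamma^2+Q_t}}.
\end{equation}
All four sequences are nonincreasing, with $\alpha_0=\alpha_0'=1$ and $\eta_{y,0}=\eta/\gamma$. Since $\alpha_t'\sqrt{\gamma^2+Q_t}\le\alpha+\gamma$,
\begin{equation}\label{eq:ratio}
\alpha_t'\le\alpha_t\le1,\qquad
\alpha_t'\Big(1+\frac1{\mu\eta_{y,t}}\Big)\le\theta:=1+\frac{\alpha+\gamma}{\mu\eta}.
\end{equation}

\head{Main Challenges.}
There are two. First, $\alpha_t$ and $\eta_{y,t}$ depend on the current sample, so noise sums weighted by them are not martingales. Lemma~\ref{lem:conc} resolves this. Second, the momentum averages at rate $\alpha_t$, while \eqref{eq:ratio} ties the lower level only to $\alpha_t'$, which may be much smaller. Lemma~\ref{lem:bias} resolves this by a telescoping sum.

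\head{Constants.}
Given $T\ge1$ and $\delta\in(0,1/3)$, define the deterministic quantities
\begin{equation}\label{eq:constants}
\begin{gathered}
\Lambda=\log\bigg(\frac{eT^2}{\delta}\Big(1+\frac{2\sigma_x}{\alpha}+\frac{\sigma_y+\ell(d_1+2\kappa\eta)}{\gamma}\Big)\bigg),
\qquad
D=d_1^2+\Big(6\kappa^2\theta\eta^2+\frac{4\eta\sigma_y^2}{\mu\gamma}\Big)\Lambda,\\
R=\rho+L_\Phi\eta,\qquad
M=\alpha+\sigma_x+\lambda\sqrt{\theta D}+R\sqrt\Lambda,\qquad
C=2\Delta_1+32\eta M\Lambda.
\end{gathered}
\end{equation}
As functions of $T$ and $\delta$, they satisfy $D=O(\log(T/\delta))$ and $C=O(\log^{3/2}(T/\delta))$.

\subsection{Guarantee for Minimax Optimization}

\begin{theorem}\label{thm:minimax}
Let Assumption~\ref{ass:minimax} hold. With probability at least $1-3\delta$, Ada-Minimax satisfies
\[
\frac1T\sum_{t=1}^T\|\gdphi(x_t)\|\le\frac{C}{\eta\sqrt\alpha}\left(\frac1{\sqrt T}\Big(\frac{L^4D^2}{\mu^2\eta^2}\Big)^{1/4}+\frac{(\bar\sigma_x^2+\sigma_y^2)^{1/4}}{T^{1/4}}\right).
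\]
\end{theorem}

\noindent\textbf{Remark:} Term by term, this implies the inequality of \cite[Theorem 4.1]{gong2025}, with the constants \eqref{eq:constants} in place of their $C_m$ and $D$. That result has confidence $1-7\delta$, takes $\bar\sigma_x=\sigma_y$, and has a further term of order $T^{-3/8}$. Its constant $C_m$ also contains a term of order $\log^{3/2}T$, and in addition involves powers of $\kappa_\sigma$ and the reciprocal of the noise lower bound. The single-level rate of \cite[Theorem 5.6]{gong2025} follows from the case $F(x,y;\xi)=F_0(x;\xi)-Ly^2/2$, $y_1=0$, in which $g_{y,t}=0$ for all $t$.

\subsection{Guarantee for Bilevel Optimization}

\begin{theorem}\label{thm:bilevel}
Let Assumption~\ref{ass:bilevel} hold, and let $(1-\mu_g/l_{g,1})^N\le T^{-1/2}$. With probability at least $1-3\delta$, Ada-BiO satisfies
\[
\frac1T\sum_{t=1}^T\|\gdphi(x_t)\|\le\frac{C}{\eta\sqrt\alpha}\left(\frac1{\sqrt T}\Big(\frac{l_{g,1}^4D^2}{\mu_g^2\eta^2}\Big)^{1/4}+\frac{(\bar\sigma_\phi^2+\sigma_{g,1}^2)^{1/4}}{T^{1/4}}\right).
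\]
\end{theorem}

\noindent\textbf{Remark:} This implies \cite[Theorem 4.2]{gong2025} in the same sense. The condition on $N$ there is the stronger one $(1-\mu_g/l_{g,1})^N\le T^{-3/2}$. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{Comparison of the Two Proofs}\label{tab:compare}
\medskip
\begin{tabular}{lp{7cm}p{4.2cm}}
\toprule
Step & Gong, Hao and Liu~\cite{gong2025} & This paper\\
\midrule
Momentum parameter & Two-sided bounds after a burn-in period (their Lemma 5.5) & Not needed\\
Averaged noise & Linear programming and nested martingale bounds (their Lemma 5.4, Appendix F) & One recursion (Lemma~\ref{lem:noise})\\
Lower level & Decorrelated stepsizes, dyadic scales and induction (their Appendix C) & One recursion (Lemma~\ref{lem:lower})\\
Bias and drift & Integral estimates for sums of products (their Appendix G) & One recursion (Lemma~\ref{lem:bias})\\
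\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}

We state the lemmas and deduce both theorems from them. The lemmas are proved in Appendices~\ref{app:basic}--\ref{app:setting}. The first collects standard facts \cite{lin2020,ghadimi2018}, and is the only place where the two problems differ.

Let $\gF_{t-1}$ be generated by the samples of iterations $1,\dots,t-1$ \emph{and the auxiliary sample} $\xi_t'$ (or $\bar\xi_t'$). A sequence is predictable if its $t$-th term is $\gF_{t-1}$-measurable. Thus $x_t$, $y_t$ and $\tilde g_{x,t}$ are predictable.

\begin{lemma}\label{lem:setting}
Under the hypotheses of either theorem, $y^*$ is $\kappa$-Lipschitz, $\Phi$ is $L_\Phi$-smooth, and
\[
g_{x,t}=\gdphi(x_t)+b_t+\epsilon_t,\qquad
\tilde g_{x,t}=\gdphi(x_t)+b_t+\tilde\epsilon_t,\qquad
g_{y,t}=\nabla_yg(x_t,y_t)+\nu_t.
\]
Here $\epsilon_t$ and $\nu_t$ are martingale differences, $\tilde\epsilon_t$ is predictable, and almost surely
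\[
\|\epsilon_t\|,\|\tilde\epsilon_t\|\le\sigma_x,\qquad\|\nu_t\|\le\sigma_y,\qquad\|b_t\|\le\lambda d_t+\rho/\sqrt T.
\]
\end{lemma}

\subsection{Adaptive Momentum}\label{sec:momentum}

All of the probability in the proof is in the following lemma.

\begin{lemma}\label{lem:conc}
Let $z_t$ be vector martingale differences with $\|z_t\|\le\sigma$, let $v_t$ be predictable, and let $c>0$. With probability at least $1-\delta$, simultaneously for all $n$ and all $w_1\ge\dots\ge w_n\ge0$,
\[
\sum_{t=1}^nw_t\big(2\ip{z_t}{v_t}-c\|v_t\|^2\big)\le\frac{2w_1\sigma^2}{c}\log\frac1\delta.
\]
\end{lemma}

The event does not depend on the weights, so the weights may depend on the noise in any way. We now split the momentum error as
\begin{equation}\label{eq:split}
m_t-\gdphi(x_{t+1})=n_t+u_t,\qquad\text{where}\quad n_0=0,\quad n_t=(1-\alpha_t)n_{t-1}+\alpha_t\epsilon_t.
\end{equation}
So $n_t$ is the averaged noise. The remainder $u_t$, defined by \eqref{eq:split} for $t\ge0$, contains the initial error, the bias and the drift of the gradient.

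\begin{lemma}\label{lem:noise}
With probability at least $1-2\delta$, we have $\sum\alpha_t\|n_t\|^2\le44(\alpha^2+\sigma_x^2)\Lambda$.
\end{lemma}

\subsection{Lower-Level Error and Bias}\label{sec:lower}

At the lower level, strong convexity supplies the negative quadratic term in Lemma~\ref{lem:conc}.

\begin{lemma}\label{lem:lower}
With probability at least $1-\delta$, we have $\max_{t\le T}d_t^2\le D$ and $\mu\sum\eta_{y,t}d_t^2\le D$.
\end{lemma}

The bound on $u_t$ is a deterministic consequence.

\begin{lemma}\label{lem:bias}
On the event of Lemma~\ref{lem:lower}, we have $\sum\alpha_t'\|u_t\|^2\le5M^2\Lambda$.
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:minimax} and~\ref{thm:bilevel}}

Work on the intersection of the events of Lemmas~\ref{lem:noise} and~\ref{lem:lower}, which has probability at least $1-3\delta$. For any vectors $a$ and $m$,
\[
\ip{a}{m/\|m\|}\ge\|m\|-\|m-a\|\ge\|a\|-2\|m-a\|.
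\]
By \eqref{eq:split}, $\|m_t-\gdphi(x_t)\|\le\|n_t\|+\|u_t\|+L_\Phi\eta_{x,t}$. Smoothness of $\Phi$ therefore gives
\[
\eta_{x,t}\|\gdphi(x_t)\|\le\Phi(x_t)-\Phi(x_{t+1})+2\eta_{x,t}\big(\|n_t\|+\|u_t\|\big)+\tfrac52L_\Phi\eta_{x,t}^2.
\]
Sum over $t$, and apply the Cauchy--Schwarz inequality with $\eta_{x,t}=\eta\sqrt{\alpha_t'/t}$ and $\sum1/t\le\Lambda$. Since $\alpha_t'\le\alpha_t$, Lemmas~\ref{lem:noise} and~\ref{lem:bias} yield
\begin{align}
\eta_{x,T}\sum\|\gdphi(x_t)\|
&\le\Delta_1+2\eta\sqrt\Lambda\Big(\sqrt{\textstyle\sum\alpha_t\|n_t\|^2}+\sqrt{\textstyle\sum\alpha_t'\|u_t\|^2}\Big)+\tfrac52L_\Phi\eta^2\Lambda\notag\\
&\le\Delta_1+\big(2\sqrt{44}+2\sqrt5+\tfrac52\big)\eta M\Lambda\ \le\ 5^{-1/4}C.\label{eq:descent}
\end{align}

It remains to bound $\eta_{x,T}$ from below. Put $K=\ell^2D/(\mu\eta)$, and note that $K\ge\mu\eta\theta\ge\alpha+\gamma$. From $\|g_{y,t}\|\le\sigma_y+\ell d_t$ and $\sum d_t^2\le D/(\mu\eta_{y,T})$ we get
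\[
Q_T\le2\sigma_y^2T+2K\sqrt{\gamma^2+Q_T}\le2\sigma_y^2T+2K^2+\tfrac12(\gamma^2+Q_T).
\]
Hence $Q_T\le4\sigma_y^2T+4K^2+\gamma^2$. As $P_T\le4\sigma_x^2T$, it follows that $\alpha^2+P_T+Q_T\le5\big(K^2+(\sigma_x^2+\sigma_y^2)T\big)$, and so
\[
\frac1{T\eta_{x,T}}=\frac{(\alpha^2+P_T+Q_T)^{1/4}}{\eta\sqrt{\alpha T}}
\le\frac{5^{1/4}}{\eta\sqrt\alpha}\bigg(\sqrt{\frac KT}+\frac{(\sigma_x^2+\sigma_y^2)^{1/4}}{T^{1/4}}\bigg).
\]
Multiplying this by \eqref{eq:descent} proves both theorems. \qed

\section{Conclusion}

The noise-adaptive rates of Ada-Minimax and Ada-BiO follow from three one-step recursions and one concentration inequality that is uniform over monotone weights. The proof never asks how fast the momentum parameter decays, and this is why it needs no lower bound on the noise. Like \cite{gong2025}, we assume an almost sure upper bound on the noise, and we have not tried to optimize the logarithmic factors.

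\appendix

\section{Martingale Concentration and Basic Inequalities}\label{app:basic}

We use two classical facts (see \cite{howard2020}). \emph{Hoeffding's lemma} states that $\E e^X\le e^{a^2/2}$ if $\E X=0$ and $|X|\le a$. \emph{Ville's inequality} states that a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We may assume $\sigma>0$. Let $S_n=\sum_{t\le n}(2\ip{z_t}{v_t}-c\|v_t\|^2)$. Hoeffding's lemma, applied conditionally to $c\ip{z_t}{v_t}/\sigma^2$, shows that $\exp(cS_n/(2\sigma^2))$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ every $S_n$ is at most $s:=(2\sigma^2/c)\log(1/\delta)$. On this event, setting $w_{n+1}=0$,
\[
\sum_{t=1}^nw_t(S_t-S_{t-1})=\sum_{t=1}^n(w_t-w_{t+1})S_t\le w_1s.\qedhere
\]
\end{proof}

Clearly $\log(1/\delta)\le\Lambda$ and $\sum1/t\le\Lambda$. We also need the usual AdaGrad sums.

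\begin{lemma}\label{lem:logs}
Almost surely,
\[
\sum\Big(1-\frac{\alpha_t}{\alpha_{t-1}}\Big)\le\Lambda,\qquad
\sum\alpha_t^2\|\epsilon_t-\tilde\epsilon_t\|^2\le2\alpha^2\Lambda,\qquad
\sum\eta_{y,t}^2\|g_{y,t}\|^2\le2\eta^2\Lambda.
\]
\end{lemma}

\begin{proof}
The terms of the last two sums equal $\alpha^2(1-\alpha_t^2/\alpha_{t-1}^2)$ and $\eta^2(1-\eta_{y,t}^2/\eta_{y,t-1}^2)$. By $1-r\le\log(1/r)$ and telescoping, it suffices to bound $1/\alpha_T$ and $\eta_{y,0}/\eta_{y,T}$ by $e^\Lambda$. First, $1/\alpha_T\le1+2\sigma_x\sqrt T/\alpha\le e^\Lambda$. Next, $x_t$ and $y_t$ each move by at most $\eta$ per step, so $d_t\le d_1+2\kappa\eta T$. Thus $\eta_{y,0}/\eta_{y,T}\le1+\sqrt T\big(\sigma_y+\ell(d_1+2\kappa\eta T)\big)/\gamma\le e^\Lambda$.
\end{proof}

\section{Proofs of Sections~\ref{sec:momentum} and~\ref{sec:lower}}\label{app:recursions}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
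Write $\|\epsilon_t\|^2=\|\epsilon_t-\tilde\epsilon_t\|^2+\big(2\ip{\epsilon_t}{\tilde\epsilon_t}-\|\tilde\epsilon_t\|^2\big)$. Apply Lemma~\ref{lem:logs} to the first term and Lemma~\ref{lem:conc}, with $(v_t,c,w_t)=(\tilde\epsilon_t,1,\alpha_t^2)$, to the second. With probability at least $1-\delta$,
\[
W:=\sum\alpha_t^2\|\epsilon_t\|^2\le2(\alpha^2+\sigma_x^2)\Lambda.
\]
Now expand the square of $n_t=n_{t-1}+\alpha_t(\epsilon_t-n_{t-1})$. Since $\|\epsilon_t-n_{t-1}\|^2\le4\|\epsilon_t\|^2+\frac43\|n_{t-1}\|^2$ and $\alpha_t^2\le\alpha_t$,
\[
\|n_t\|^2-\|n_{t-1}\|^2+\tfrac13\alpha_t\|n_{t-1}\|^2\le\alpha_t\big(2\ip{\epsilon_t}{n_{t-1}}-\tfrac13\|n_{t-1}\|^2\big)+4\alpha_t^2\|\epsilon_t\|^2.
\]
Sum over $t$ and apply Lemma~\ref{lem:conc} with $(v_t,c,w_t)=(n_{t-1},\frac13,\alpha_t)$. With probability at least $1-\delta$, this gives $\sum\alpha_t\|n_{t-1}\|^2\le18\sigma_x^2\Lambda+12W$. By convexity, $\|n_t\|^2\le\|n_{t-1}\|^2+\alpha_t\|\epsilon_t\|^2$. So when both events occur,
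\[
\sum\alpha_t\|n_t\|^2\le18\sigma_x^2\Lambda+13W\le44(\alpha^2+\sigma_x^2)\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $e_t=y^*(x_t)-y_t$ and $r_t=y^*(x_{t+1})-y^*(x_t)$. Then $\|e_t\|=d_t$, $\|r_t\|\le\kappa\eta_{x,t}$, and $e_{t+1}=e_t+\eta_{y,t}g_{y,t}+r_t$. Hence
\[
d_{t+1}^2\le d_t^2+2\eta_{y,t}\ip{g_{y,t}}{e_t}+2d_t\|r_t\|+2\eta_{y,t}^2\|g_{y,t}\|^2+2\|r_t\|^2.
\]
Strong convexity gives $\ip{g_{y,t}}{e_t}\le-\mu d_t^2+\ip{\nu_t}{e_t}$. Young's inequality and \eqref{eq:ratio} give
\[
2d_t\|r_t\|+2\|r_t\|^2\le\frac\mu2\eta_{y,t}d_t^2+2\Big(1+\frac1{\mu\eta_{y,t}}\Big)\|r_t\|^2\le\frac\mu2\eta_{y,t}d_t^2+\frac{2\kappa^2\theta\eta^2}{t}.
\]
Therefore
\[
d_{t+1}^2-d_t^2+\mu\eta_{y,t}d_t^2\le\eta_{y,t}\Big(2\ip{\nu_t}{e_t}-\frac\mu2\|e_t\|^2\Big)+2\eta_{y,t}^2\|g_{y,t}\|^2+\frac{2\kappa^2\theta\eta^2}{t}.
\]
Sum over $t\le n$, and apply Lemma~\ref{lem:logs} and Lemma~\ref{lem:conc} with $(v_t,c,w_t)=(e_t,\mu/2,\eta_{y,t})$. With probability at least $1-\delta$, for all $0\le n\le T$,
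\[
d_{n+1}^2+\mu\sum_{t=1}^n\eta_{y,t}d_t^2\le d_1^2+\Big(\frac{4\eta\sigma_y^2}{\mu\gamma}+4\eta^2+2\kappa^2\theta\eta^2\Big)\Lambda\le D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
By \eqref{eq:split} and the momentum update,
\[
u_t=(1-\alpha_t)u_{t-1}+\alpha_tp_t,\qquad p_t:=b_t+\frac{\gdphi(x_t)-\gdphi(x_{t+1})}{\alpha_t}.
\]
Since $\eta_{x,t}\le\eta\sqrt{\alpha_t/t}$ and $t\alpha_t\le T$, we have $\|p_t\|\le\lambda d_t+R/\sqrt{t\alpha_t}$. By convexity, $U_t:=\|u_t\|^2$ satisfies
\begin{equation}\label{eq:U}
U_t\le(1-\alpha_t)U_{t-1}+2\lambda^2\alpha_td_t^2+2R^2/t.
\end{equation}
Also $U_0=\|b_1+\epsilon_1\|^2\le M^2$. As $d_t^2\le D$, induction gives
\[
U_t\le\max\{M^2,2\lambda^2D\}+2R^2\sum_{k=1}^t\frac1k\le3M^2\qquad(0\le t\le T).
\]
Now subtract $(1-\alpha_t)U_t$ from both sides of \eqref{eq:U} and multiply by $\alpha_t'/\alpha_t\le1$:
\begin{equation}\label{eq:U2}
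\alpha_t'U_t\le q_t(U_{t-1}-U_t)+2\lambda^2\alpha_t'd_t^2+2R^2/t,\qquad q_t:=\alpha_t'\Big(\frac1{\alpha_t}-1\Big)\ge0.
\end{equation}
Here $q_0=0$. Because $\alpha_t'\le\alpha_{t-1}'$ and $\alpha_t'\le\alpha_t$,
\[
q_t-q_{t-1}\le\alpha_t'\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\le1-\frac{\alpha_t}{\alpha_{t-1}}.
\]
Summation by parts and Lemma~\ref{lem:logs} then give
\[
\sum q_t(U_{t-1}-U_t)\le\sum(q_t-q_{t-1})U_{t-1}\le3M^2\Lambda.
\]
Finally, \eqref{eq:ratio} gives $\sum\alpha_t'd_t^2\le\theta\mu\sum\eta_{y,t}d_t^2\le\theta D$. Summing \eqref{eq:U2}, we obtain
\[
\sum\alpha_t'U_t\le3M^2\Lambda+2(\lambda^2\theta D+R^2\Lambda)\le5M^2\Lambda.\qedhere
\]
\end{proof}

\section{Standard Facts on the Two Problems}\label{app:setting}

\begin{proof}[Proof of Lemma~\ref{lem:setting}]
Strong convexity and $\nabla_yg(x',y^*(x'))=0$ give
\[
\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yg(x,y^*(x'))\|\le\ell\|x-x'\|.
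\]
We have $\gdphi(x)=h(x,y^*(x))$. In the minimax case $h=\nabla_xf$, by the envelope theorem. In the bilevel case $h=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf$, by implicit differentiation. The three factors of this product are bounded by $\ell$, $1/\mu$, $l_{f,0}$ and have Lipschitz constants $l_{g,2}$, $l_{g,2}/\mu^2$, $L$. So $h$ is $\lambda$-Lipschitz in both cases, and $\Phi$ is $(1+\kappa)\lambda$-smooth.

Set $b_t=\E[g_{x,t}\mid\gF_{t-1}]-\gdphi(x_t)$. This defines $\epsilon_t$ and $\tilde\epsilon_t$. The samples used in $g_{x,t}$ and $g_{y,t}$ are independent of $\gF_{t-1}$, so $\epsilon_t$ and $\nu_t$ are martingale differences. In the minimax case $b_t=h(x_t,y_t)-h(x_t,y^*(x_t))$, and all remaining claims follow.

In the bilevel case, put $A=\nabla^2_{yy}g$. By independence,
\[
\E H_{yy}=\frac1\ell\sum_{n=0}^{N-1}(I-A/\ell)^n=A^{-1}-(I-A/\ell)^NA^{-1}.
\]
Thus $\|\E\barf-h\|\le\kappa l_{f,0}(1-1/\kappa)^N\le\rho/\sqrt T$, which gives the bound on $b_t$. Lastly,
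\begin{align*}
\barf-\E\barf={}&(\nabla_xF-\nabla_xf)-(\nabla^2_{xy}G-\nabla^2_{xy}g)H_{yy}\nabla_yF\\
&-\nabla^2_{xy}g\,(H_{yy}-\E H_{yy})\nabla_yF-\nabla^2_{xy}g\,(\E H_{yy})(\nabla_yF-\nabla_yf).
\end{align*}
These four terms are bounded by the four terms of \eqref{eq:sigmaphi}, so $\|\epsilon_t\|,\|\tilde\epsilon_t\|\le\bar\sigma_\phi$.
\end{proof}

\section{Discussion of the Original Constants}\label{app:discussion}

This appendix is not used in the proofs. It explains why our statements differ from the printed ones in two respects. Throughout, fix $\delta=1/20$.

\head{The constant $D$.}
In \cite{gong2025}, $D$ bounds the distance $d_t$. Near the end of the proof of their Lemma 5.7, a factor $D^2$ becomes $D$, and the change carries into their theorems. Our $D$ bounds $d_t^2$, which preserves the form of their inequalities.

With the printed constants, their Theorem 4.1 fails on the following noiseless instance. Let $s=T^5$ and
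\[
f(x,y)=\frac{x^2-y^2}{2s},\qquad x_1=y_1=\eta=s,\qquad\gamma=1,\qquad\alpha=T^{-2}.
\]
Then $L=\mu=1/s$. Their definitions give $D=O(s\sqrt{\log T})$ and $C_m=O(s\log T)$, so their bound is $O(\log T/\sqrt T)$. However, $|g_{y,1}|=1$ forces $\alpha_t'\le T^{-2}$ for all $t\ge1$. Hence $\sum\eta_{x,t}\le2s/\sqrt T$, and $|\gdphi(x_t)|=|x_t|/s\ge1-2/\sqrt T$ for all $t\le T$.

\head{The constant $\bar\sigma_\phi$.}
The bound $\|H_{yy}\|\le1/\mu_g$ in \cite[Lemma E.2]{gong2025} does not follow from the assumptions listed there. If it fails, the conclusion of their Theorem 4.2 with $B=1/\mu_g$ can fail too. Let $x=(a,b)\in\mathbb R^2$, let $\xi$ and $\zeta$ be uniform random signs, and take
\[
F=\tfrac12\|x\|^2+y+\xi b,\qquad G=\tfrac12(y-a)^2+9\zeta\cos y,
\]
with $x_1=0$, $y_1=0$ and $\alpha=\eta=\gamma=1$. Then $\mu_g=1$, $l_{g,1}=2$, $\gdphi(x)=x+(1,0)$ and $\barf=x+(H_{yy},\xi)$. All their assumptions hold, with noise lower bound $1$, and their bound tends to zero as $T\to\infty$.

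At $y=0$, each factor in $H_{yy}$ equals $5$ or $-4$. Flipping one sign in the longest product changes $H_{yy}$ by at least $4^{N-1}$, and their choice of $N$ gives $4^N\ge T^3$. So $\|g_{x,1}-\tilde g_{x,1}\|\ge T^3/8$ with probability at least $1/2$. On that event $\sum\eta_{x,t}\le6/T$, and $\|\gdphi(x_t)\|\ge1-6/T$ for all $t\le T$. This is why \eqref{eq:sigmaphi} is stated in terms of a valid bound $B$.

\end{document}
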